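# Weighted Cross-Validation for Spectral Filters on Spheres: Sharp Limits of Adaptivity for Unevenly Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted spectral filters fit noisy data on the sphere $\mathbb S^d$ at the optimal rate when the filter parameter is well chosen. Liu, Wang, Wang and Lin proposed to choose it by cross-validation with quadrature weights, and analyzed this rule on quasi-uniform points. We determine how far quasi-uniformity can be relaxed. We consider $N$-point positive quadrature rules of sufficiently high degree whose squared weights sum to $O(1/N)$. For targets of smoothness $r$, a well chosen parameter then gives the mean squared error $O(N^{-2r/(2r+d)})$. For kernels of Sobolev order at least $d$, we prove that weighted cross-validation keeps this rate up to the mesh ratio $N^{1/(2r+d)}$, and in general no further. On sets with a single thinly sampled cap, its squared error is at least $cN^{-1/2}$ with probability at least $1/3$, for every target, however smooth. These results rest on upper and lower bounds in terms of the mass that the squared weights put on small caps. We also find the exact logarithmic price that any adaptive estimator must pay on such sets, and attain it with a penalized validation rule.

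**Key words.** Spectral filter, cross-validation, quadrature, lower bound, sphere

**MSC codes.** 41A25, 62G08, 65D32

## 1. Introduction

Measurements on a sphere are seldom evenly spread. Station networks thin out over oceans, and satellite tracks leave gaps near the poles. The weighted spectral filter (WSF) of Liu, Wang, Wang and Lin [15] is designed for such data. It attaches a positive quadrature weight to each sample, so that isolated samples count for more, and then filters the spectrum of the weighted kernel matrix.

The best filter parameter depends on the unknown smoothness of the target. In [15] it is selected by weighted cross-validation: half of the data are held out, and the candidates are compared through a quadrature rule on that half. The guarantee for this step [15, Theorem 3.6 and Corollary 3.7] assumes quasi-uniform points. It therefore leaves out the strongly uneven sets for which weights matter most.

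We show that the guarantee extends to polynomially uneven sets and then fails by a power of the sample size. The failure occurs while the candidate list still contains a rate-optimal estimator.

The mechanism is as follows. In a thinly sampled cap the weights are large. The weighted noise there acts as a single random variable, say $\xi$ in the training half and $\xi'$ in the validation half. For spectral cut-off with parameter $\lambda$, it adds roughly $k(\lambda)(\xi^2-2\xi\xi')$ to the validation score, where $k(\lambda)$ grows as $\lambda$ decreases. For independent centered normal variables of equal variance, $\xi^2-2\xi\xi'$ is negative with probability $\pi^{-1}\arctan 2\approx0.352$. On that event the score rewards overfitting.

Our contributions are the following.

- **Bounds for individual point sets.** A parameter that is too small contributes its variance to the risk, damped by a factor that is exponential in $-1/\eta$. Here $\eta$ measures the concentration of the squared weights. We prove both an upper and a lower bound of this form.
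- **A sharp threshold.** We construct sets on which weighted cross-validation fails for every admissible split, choice of quadrature rules, filter and target. They match the upper bound and identify the critical mesh ratio.
- **An optimal correction.** A simple penalty reduces the polynomial loss to a logarithmic one, and no adaptive estimator can do better.

Section 2 describes the method. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2. Weighted Spectral Filters and Weighted Cross-Validation

### 2.1. Kernels and data

Let $d\ge2$, let $\omega$ be the normalized surface measure on $\mathbb S^d$, and let $\|\cdot\|_2$ be the norm of $L^2(\omega)$. We write $\mathcal C(x,\ell)$ for the closed cap of geodesic radius $\ell$ about $x$, and $\Pi_s^d$ for the spherical polynomials of degree at most $s$. The kernel is
$$
\phi(x\cdot \tilde x)=\sum_{k\ge0}\hat\phi_kZ(d,k)P_k(x\cdot \tilde x),\qquad \hat\phi_k\sim(1+k)^{-2\gamma},\quad \gamma>d/2 .
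$$
Here $Z(d,k)\sim(1+k)^{d-1}$ is the dimension of the harmonics of degree $k$, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. The native space $\mathcal N_\phi$ is the Sobolev space $H^\gamma$. With $\phi_x=\phi(x\,\cdot)$ we have $\langle f,\phi_x\rangle_\phi=f(x)$.

Fix $\bar\alpha\ge1$. For an unknown $\alpha\in[1,\bar\alpha]$, put $\hat\varphi_k=\hat\phi_k^\alpha$ and $r=\alpha\gamma$, so that $\mathcal N_\varphi=H^r$. A *target* is a function $f^*$ with $\|f^*\|_\varphi\le1$.

A set $\Lambda$ of $2N$ points is split into a training half $\{x_i\}_{i=1}^N$ and a validation half $\{x_i'\}_{i=1}^N$. We observe
$$
y_i=f^*(x_i)+\varepsilon_i,\qquad y_i'=f^*(x_i')+\varepsilon_i' .
$$
The noise variables are i.i.d., centered and bounded by $M$, with variance $\sigma^2>0$. The mesh norm, separation radius and mesh ratio of $\Lambda$ are $h_\Lambda$, $q_\Lambda$ and $\tau_\Lambda=h_\Lambda/q_\Lambda$.

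### 2.2. Weights and filters

**Definition 2.1.** Fix $\Gamma\ge1$. A split with positive weights $w_i,w_i'$ is *admissible of degree $s$* if $s\ge N^{1/(2\gamma)}$, the measures $\mu=\sum_iw_i\delta_{x_i}$ and $\mu'=\sum_iw_i'\delta_{x_i'}$ agree with $\omega$ on $\Pi_s^d$, and
$$
\sum_iw_i^2\le\Gamma/N,\qquad \sum_i(w_i')^2\le\Gamma/N .
$$

Quasi-uniform halves carry such rules with $s\sim N^{1/d}$ [15, Lemma 2.2]. The sum of the squared weights is the quantity that controls the stability of WSF [13, Proposition 3.4].

We consider filters that satisfy, for $0<\lambda\le1$ and $0\le u\le\phi(1)$,
$$
0\le g_\lambda(u)\le\frac{b}{u+\lambda},\qquad |1-ug_\lambda(u)|\le b\Big(\frac{\lambda}{u+\lambda}\Big)^{\bar\alpha/2}. \tag{2.1}
$$
These are the nonnegative filters of qualification $\bar\alpha/2$. Spectral cut-off and Landweber iteration are covered for every $\bar\alpha$, and Tikhonov regularization for $\bar\alpha\le2$. All three also satisfy $ug_\lambda(u)\le1$.

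With $W=\operatorname{diag}(w_i)$ and $\Phi=(\phi(x_i\cdot x_j))_{i,j}$, the WSF estimator is
$$
f_\lambda=\sum_i\big[W^{1/2}g_\lambda(W^{1/2}\Phi W^{1/2})W^{1/2}\mathbf y\big]_i\,\phi_{x_i}.
$$

Unless stated otherwise, all constants depend only on $d,\phi,\bar\alpha,b,\Gamma,M,\sigma$, and $N$ is large in terms of these. The values of $c$ and $C$ may change from line to line. We put
$$
a=\frac d{2\gamma}<1,\qquad V(\lambda)=\frac{\lambda^{-a}}N,\qquad \lambda_*=N^{-\frac{2\gamma}{2r+d}},\qquad R_N=\lambda_*^\alpha=V(\lambda_*)=N^{-\frac{2r}{2r+d}} .
$$
The quantity $V(\lambda)$ is the order of the variance of $f_\lambda$, and $R_N$ is the minimax order of the squared error [14].

### 2.3. Parameter selection

Let $\lambda_s=C_1s^{-2\gamma}$, where $C_1$ is a sufficiently large constant. A *grid* is a finite set $\Xi\subset[\lambda_s,1]$. The *dyadic grid* consists of all powers of $2$ in this interval. Given a deterministic penalty $\operatorname{pen}\ge0$, let
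$$
\hat\lambda\in\arg\min_{\lambda\in\Xi}\Big\{\sum_iw_i'\big(f_\lambda(x_i')-y_i'\big)^2+\operatorname{pen}(\lambda)\Big\}. \tag{2.2}
$$
The weighted cross-validation of [15] is the case $\operatorname{pen}=0$.

Its behavior is governed by the measures $\nu=\sum_iw_i^2\delta_{x_i}$ and $\nu'=\sum_i(w_i')^2\delta_{x_i'}$. Define
$$
\eta^+(\lambda)=N\max_{\mathcal C}\max\{\nu(\mathcal C),\nu'(\mathcal C)\},\qquad
\eta^-(\lambda)=N\max_{\mathcal C}\min\{\nu(\mathcal C),\nu'(\mathcal C)\},
$$
where $\mathcal C$ runs over the caps of radius $c_1\lambda^{1/(2\gamma)}$. The constant $c_1\le1$ is fixed in Lemma 4.4. Note that $\eta^-\le\eta^+\le\Gamma$. Finally, put $U(\lambda)=\eta^+(\lambda)V(\lambda)$.

## 3. Theoretical Results

### 3.1. Error analysis

The first two theorems apply to an arbitrary admissible split, grid and target.

**Theorem 3.1.** For every $t\in\Xi$, the rule (2.2) satisfies
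$$
\mathbf E\|f_{\hat\lambda}-f^*\|_2^2\le C\Big[t^\alpha+V(t)+\operatorname{pen}(t)+\sum_{\lambda\in\Xi,\ \lambda<t}U(\lambda)\exp\Big(-c\,\frac{V(\lambda)+\operatorname{pen}(\lambda)}{U(\lambda)}\Big)\Big].
$$

Taking $\Xi=\{t\}$ with $t\sim\lambda_*$ shows that WSF with a well chosen parameter has risk $O(R_N)$ on every admissible split. Any loss below is therefore caused by the selection step.

**Theorem 3.2.** There is a constant $C_2$ with the following property. Let $\operatorname{pen}=0$, and suppose that some $\lambda\in\Xi$ satisfies
$$
\lambda\le\lambda_*/C_2,\qquad \eta^-(\lambda)\ge C_2\max\{\lambda^a,\sqrt N s^{-d}\}.
$$
Then
$$
\mathbf P\big[\|f_{\hat\lambda}-f^*\|_2^2\ge cV(\lambda)\big]\ge\tfrac18\exp\big(-C/\eta^-(\lambda)\big).
$$

Without a penalty, a small parameter thus contributes at most $CV(\lambda)e^{-c/\eta^+(\lambda)}$ to the risk, and forces a risk of at least $cV(\lambda)e^{-C/\eta^-(\lambda)}$. When the two halves are distributed alike, so that $\eta^-\sim\eta^+$, these expressions differ only in their constants.

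For example, take the dyadic grid and $s^d\gg\sqrt N\log N$. The rate $R_N$ is kept if $\eta^+(\lambda)\le c/\log(\lambda_*/\lambda)$ at all grid points below $\lambda_*/2$. It is lost if $\eta^-(\lambda)\ge C/\log(\lambda_*/\lambda)$ at a grid point with $\lambda/\lambda_*\to0$.

The next theorem shows that the geometry of $\Lambda$ alone can force concentration.

**Theorem 3.3.** There is $\Gamma_0=\Gamma_0(d,\phi,\bar\alpha,b)$ such that, for $\Gamma\ge\Gamma_0$ and a suitable constant $C_3$, the following holds. Let $s$ be an integer with
$$
\max\{C_3N^{1/(2d)},N^{1/(2\gamma)}\}\le s\le R_N^{-1/d}/C_3 .
$$
There are a set $\Lambda$ of $2N$ points, with $h_\Lambda\sim1/s$ and $q_\Lambda\sim N^{-1/d}$, and a number $\lambda_0\in[\lambda_s,1/2]$, with $V(\lambda_0)\sim s^{-d}$, that have the properties below. Here $\operatorname{pen}=0$, the grid is any grid that meets $[\lambda_0,2\lambda_0]$, and $f^*$ is any target.

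(i) The set $\Lambda$ has admissible splits of degree $s$. For every one of them,
$$
\mathbf P\big[\|f_{\hat\lambda}-f^*\|_2^2\ge cs^{-d}\big]\ge c .
$$

(ii) For one of these splits, the probability is at least $1/3$ whenever $ug_\lambda(u)\le1$.

**Corollary 3.4.** On the dyadic grid, weighted cross-validation satisfies
$$
\mathbf E\|f_{\hat\lambda}-f^*\|_2^2\le C\big(R_N+\min\{s^{-d},N^{-1/2}\}\big) \tag{3.1}
$$
for every admissible split. If $s\sim1/h_\Lambda$, the right side is at most $C(R_N+\tau_\Lambda^d/N)$.

Conversely, let $\gamma\ge d$, $\Gamma\ge\Gamma_0$ and $CN^{1/(2r+d)}\le\tau\le cN^{1/(2d)}$. There is an admissible split with $s\sim1/h_\Lambda$ and $\tau_\Lambda\sim\tau$ on which
$$
\mathbf E\|f_{\hat\lambda}-f^*\|_2^2\sim\tau^d/N\qquad\text{for every target } f^*.
$$

The critical mesh ratio is therefore $N^{1/(2r+d)}$. At $\tau\sim N^{1/(2d)}$ the root mean squared error is of order $N^{-1/4}$, whatever the smoothness of the target and the qualification of the filter. The selection step thus introduces a saturation of its own.

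For $\gamma\ge2d$, the sets of Theorem 3.3 have $h_\Lambda^\gamma\tau_\Lambda^d\sim Ns^{-\gamma-d}\le N^{-1/2}$. Hence they satisfy the geometric hypothesis under which [15, Corollary 3.3] asserts the optimal rate for an a priori parameter.

We now ask what other procedures can achieve. Put
$$
\rho_N(s)=\min\Big\{s^{-d}\log N,\ \Big(\frac{\log N}N\Big)^{\frac{2r}{2r+d}}\Big\}.
$$

**Theorem 3.5.** (i) Use the dyadic grid and $\operatorname{pen}(\lambda)=C_4\min\{s^{-d},V(\lambda)\}\log N$, where $C_4$ is a sufficiently large constant. This rule does not involve $\alpha$. For every admissible split, every $\alpha\in[1,\bar\alpha]$ and every target,
$$
\mathbf E\|f_{\hat\lambda}-f^*\|_2^2\le C\big(R_N+\rho_N(s)\big).
$$

(ii) Let the noise have density proportional to $(1-u^2)_+^4$. Let $\Gamma\ge\Gamma_0$, $0<\kappa\le1$, $s\ge N^{1/(2\gamma)}$ and $\rho_N(s)\ge R_N$. For $N\ge N_0(\kappa)$ there is an admissible split of degree $s$ with the following property. If an estimator $\hat f$, based on all $2N$ observations, has risk at most $N^{-\kappa}R_N$ at $f^*=0$, then for some target
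$$
\mathbf E\|\hat f-f^*\|_2^2\ge c\kappa\,\rho_N(s).
$$

Any estimator that is optimal up to logarithms for one higher smoothness meets the hypothesis of (ii). So $\rho_N(s)$ is the exact worst-case price of adaptation. In particular, no method gives adaptation without a logarithmic loss on all admissible splits.

The penalty in (i) depends on the noise parameters, which plain cross-validation does not. All our results concern a single split and a fixed noise level.

### 3.2. Related work

The closest result is [15, Theorem 3.6 and Corollary 3.7], where the rate for weighted cross-validation is stated for bounded mesh ratio and $\gamma>3d/2$. Our examples lie outside those hypotheses. The upper bound (3.1) holds for every $\gamma>d/2$ and allows polynomially growing mesh ratios. Lin [13] sharpened the analysis of WSF and proposed a Lepskii-type parameter choice. We use the integral operator framework of [8, 13, 15]. Fast computation of cross-validation scores with quadrature weights is studied in [1]. We know of no earlier lower bound specific to weighted cross-validation on spheres.

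For random samples without weights, hold-out selection adapts to the smoothness [4]. Weighted validation goes back to importance-weighted cross-validation [21], and Definition 2.1 is a deterministic counterpart of the second-moment condition on likelihood ratios in [18]. Wang [22] selects the parameter under covariate shift by pseudo-labeling, and obtains upper bounds that are optimal up to logarithmic factors.

Unbiased risk estimation is known to undersmooth erratically in ill-posed problems [5, 17], and Cavalier and Golubev [5] correct it by an additional penalty. Our failure has the same cause, namely that a few directions carry most of the variance. Here it arises in a direct regression problem and is created by the quadrature weights. The two-point argument for Theorem 3.5(ii) is that of Lepskii [12] and Brown and Low [3] for pointwise estimation. What we add is a point set on which it applies to the global $L^2$ error.

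## 4. Proofs

We use four known facts. In the first three, the constants depend only on $d$.

**(F1)** [6, 7, 9] For a finite positive measure $\varrho$, $n\ge1$ and $P\in\Pi_n^d$,
$$\int P^2d\varrho\le Cn^d\sup_x\varrho(\mathcal C(x,1/n))\,\|P\|_2^2 .$$

**(F2)** [20, 9] A positive quadrature rule $\mu$ of degree $s$ satisfies $\mu(\mathcal C(x,\ell))\le C\ell^d$ for all $x$ and all $\ell\ge1/s$.

**(F3)** [19, 2] There is $c_d>0$ with the following property. If $\{\mathcal R_i\}$ partitions $\mathbb S^d$ into sets of diameter at most $c_d/s$, and $x_i\in\mathcal R_i$, then
$$\sum_i\int_{\mathcal R_i}|P-P(x_i)|\,d\omega\le\tfrac14\|P\|_{L^1},\qquad P\in\Pi_s^d .$$

**(F4)** Let $H=\|v_0+\sum_i\varepsilon_iv_i\|$, with fixed vectors $v_i$ in a Hilbert space, and let $\mathcal L^2=\sup_{\|f\|=1}\sum_{i\ge1}\langle v_i,f\rangle^2$. Then
$$\mathbf P\big[|H-(\mathbf EH^2)^{1/2}|>z\big]\le Ce^{-cz^2/\mathcal L^2}.$$
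This is Talagrand's inequality for convex Lipschitz functions of independent bounded variables [11, Chapter 4].

Put $\bar w=\min\{s^{-d},N^{-1/2}\}$. By (F2) and admissibility, all weights are at most $C\bar w$. Also $\nu(\mathbb S^d)\ge1/N$, and $C\lambda^{-a}$ caps of radius $c_1\lambda^{1/(2\gamma)}$ cover the sphere. Together with (F2), this gives
$$
c/N\le U(\lambda)\le C\min\{V(\lambda),\bar w\},\qquad\lambda_s\le\lambda\le1. \tag{4.1}
$$

### 4.1. Operator representation and deterministic estimates

Define positive operators on $\mathcal N_\phi$ by $Lf=\int f(x)\phi_x\,d\omega(x)$ and $Tf=\sum_iw_if(x_i)\phi_{x_i}$. Then $\langle Lf,f\rangle_\phi=\|f\|_2^2$ and $\langle Tf,f\rangle_\phi=\|f\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Put
$$
\zeta=\sum_iw_i\varepsilon_i\phi_{x_i},\qquad \zeta'=\sum_iw_i'\varepsilon_i'\phi_{x_i'},\qquad \bar g_\lambda(u)=1-ug_\lambda(u).
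$$
As in [15, Section 5.1], $f_\lambda=g_\lambda(T)(Tf^*+\zeta)$. Therefore
$$
e_\lambda:=f_\lambda-f^*=g_\lambda(T)\zeta-\bar g_\lambda(T)f^* .
$$
Up to a term independent of $\lambda$, the sum in (2.2) equals
$$
F(\lambda)=\|e_\lambda\|_{\mu'}^2-2\langle e_\lambda,\zeta'\rangle_\phi .
$$

Throughout this section $t\in[\lambda_s,1]$. We write $L_t=L+tI$, $T_t=T+tI$ and
$$
\|f\|_{\pm,t}=\|L_t^{\pm1/2}f\|_\phi,\qquad \delta_t=s^{-\gamma}t^{-1/2}\le C_1^{-1/2},\qquad B(t)=t^{\alpha/2}+N^{-1/2},
$$
$$
S_t=\|\zeta\|_{-,t},\qquad X_t=\|\zeta\|_{-,t}+\|\zeta'\|_{-,t}+B(t).
$$
Thus $\|f\|_{+,t}^2=\|f\|_2^2+t\|f\|_\phi^2$, and $\|\cdot\|_{-,t}$ is the dual norm. The constants in Lemmas 4.1–4.4 do not depend on $\Gamma$, $M$ or $\sigma$, and they remain valid when $C_1$ is enlarged.

**Lemma 4.1.** For $f\in\mathcal N_\phi$,
$$
\big|\|f\|_\mu-\|f\|_2\big|\le Cs^{-\gamma}\|f\|_\phi\le C\delta_t\|f\|_{+,t}, \tag{4.2}
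$$
$$
\|L_t^{-1/2}(T-L)L_t^{-1/2}\|\le C\delta_t\le\tfrac12, \tag{4.3}
$$
$$
\int f^2\,d(\nu+\nu')\le CU(t)\|f\|_{+,t}^2 . \tag{4.4}
$$
Inequality (4.2) holds for every positive rule of degree $s$, in particular for $\mu'$.

*Proof.* We use a dyadic decomposition, as in [16]. For $K\ge1$ write $f=\sum_{j\ge0}f_j$, where $f_0$ contains the degrees up to $K$ and $f_j$ those in $(2^{j-1}K,2^jK]$. Then $\|f_j\|_2\le C2^{-j\gamma}(\|f\|_2+K^{-\gamma}\|f\|_\phi)$. Apply (F1) to each $f_j$ and sum the series $\sum_j2^{j(d/2-\gamma)}$. This gives
$$
\int f^2d\varrho\le CK^d\sup_x\varrho(\mathcal C(x,1/K))\,\big(\|f\|_2^2+K^{-2\gamma}\|f\|_\phi^2\big). \tag{4.5}
$$
With $K=t^{-1/(2\gamma)}$ and a covering argument, (4.5) yields (4.4).

Let $P$ be the part of $f$ of degree at most $s/2$. Exactness gives $\|P\|_\mu=\|P\|_2$. We have $\|f-P\|_2\le Cs^{-\gamma}\|f\|_\phi$. By (F2) and (4.5) with $K=s$, the same bound holds for $\|f-P\|_\mu$. This proves (4.2). It follows that $|\langle(T-L)f,f\rangle_\phi|\le C\delta_t\|f\|_{+,t}^2$, which gives (4.3) for large $C_1$. ∎

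By (4.3), $\frac12L_t\le T_t\le\frac32L_t$. Up to constants, we may therefore compute $\|\cdot\|_{\pm,t}$ with $T_t$ in place of $L_t$.

**Lemma 4.2.** If $|\chi(u)|\le(t/(u+t))^{\alpha/2}$ on $[0,\phi(1)]$, then $\|\chi(T)f^*\|_{+,t}\le CB(t)$. Consequently, for $\lambda\in[t/2,t]$,
$$
\|\bar g_\lambda(T)f^*\|_{+,t}\le CB(t),\qquad \|g_\lambda(T)f\|_{+,t}\le C\|f\|_{-,t},\qquad \|e_\lambda\|_{+,t}\le C(S_t+B(t)). \tag{4.6}
$$

*Proof.* Let $n_\beta=\|T_t^{-\beta}L_t^\beta\|$. The Löwner–Heinz inequality gives $n_\beta\le\sqrt2$ for $|\beta|\le1/2$. For $\beta>1/2$,
$$
T_t^{-\beta}L_t^\beta=T_t^{1-\beta}L_t^{\beta-1}+T_t^{1/2-\beta}\big[T_t^{-1/2}(L-T)L_t^{-1/2}\big]L_t^{\beta-1/2}.
$$
By (4.3), $n_\beta\le n_{\beta-1}+Ct^{-\beta}s^{-\gamma}$. Induction gives $n_\beta\le C(1+t^{-\beta}s^{-\gamma})$ for $0\le\beta\le\bar\alpha$.

Take $\beta=(\alpha-1)/2$. Then $\|L_t^{-\beta}f^*\|_\phi\le\|f^*\|_\varphi\le1$, so
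$$
\|\chi(T)f^*\|_{+,t}\le C\|T_t^{\alpha/2}\chi(T)\|\,n_\beta\le C(t^{\alpha/2}+t^{1/2}s^{-\gamma})\le CB(t).
$$
The last step uses $s^{2\gamma}\ge N$. The bounds (4.6) now follow from (2.1). ∎

The next lemma controls all large parameters at once.

**Lemma 4.3.** We have $F(t)\le CX_t^2$. For every $\lambda\in[t,1]$,
$$
F(\lambda)\ge c\|e_\lambda\|_2^2-CX_t^2 .
$$

*Proof.* The first claim follows from (4.2) and (4.6).

Let $Q$ be the spectral projection of $T$ on $[0,t]$. Since $u+t\le2u$ for $u>t$, we have $\|(I-Q)e_\lambda\|_{+,t}\le C\|e_\lambda\|_\mu$. Since $g_\lambda(u)\le b/(u+t)$, we have $\|Qg_\lambda(T)\zeta\|_{+,t}\le CS_t$. Lemma 4.2, applied to a constant multiple of $\mathbf 1_{[0,t]}\bar g_\lambda$, gives $\|Q\bar g_\lambda(T)f^*\|_{+,t}\le CB(t)$. Using (4.2) for both rules, we obtain
$$
\|e_\lambda\|_{+,t}\le C\big(\|e_\lambda\|_{\mu'}+\delta_t\|e_\lambda\|_{+,t}+X_t\big).
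$$
For large $C_1$ the middle term can be absorbed. Hence
$$F(\lambda)\ge c\|e_\lambda\|_{+,t}^2-CX_t^2-2X_t\|e_\lambda\|_{+,t},$$
and Young's inequality completes the proof. ∎

Put $G_t(x,\tilde x)=\langle g_t(T)\phi_x,\phi_{\tilde x}\rangle_\phi$ and $\vartheta=\min\{1,\gamma-d/2\}$.

**Lemma 4.4.** For all $x,\tilde x\in\mathbb S^d$,
$$
\|\phi_x\|_{-,t}^2\sim t^{-a},\qquad \|\phi_x-\phi_{\tilde x}\|_{-,t}^2\le Ct^{-a}\big(t^{-1/(2\gamma)}\operatorname{dist}(x,\tilde x)\big)^{\vartheta}. \tag{4.7}
$$
There are constants $A_0,t_0,c_1$ such that, for $t\le t_0$, the function $k_t(u)=u^{-1}\mathbf 1_{\{u\ge A_0t\}}$ satisfies
$$
g_\lambda\ge\tfrac12k_t\quad(\lambda\le t),\qquad \langle k_t(T)\phi_x,\phi_x\rangle_\phi\ge ct^{-a}, \tag{4.8}
$$
and
$$
G_t(x,\tilde x)\ge ct^{-a}\qquad\text{if }\operatorname{dist}(x,\tilde x)\le2c_1t^{1/(2\gamma)}. \tag{4.9}
$$

*Proof.* By the addition formula, the two squared norms in (4.7) are
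$$
\sum_k\frac{Z(d,k)\hat\phi_k}{\hat\phi_k+t}\qquad\text{and}\qquad 2\sum_k\frac{Z(d,k)\hat\phi_k}{\hat\phi_k+t}\big(1-P_k(x\cdot\tilde x)\big).
$$
Bernstein's inequality gives $1-P_k(\cos\theta)\le\min\{2,k\theta\}\le2(k\theta)^\vartheta$. Splitting the sums at $k=t^{-1/(2\gamma)}$ proves (4.7), because $d+\vartheta<2\gamma$.

The first part of (4.8) follows from (2.1) for large $A_0$. For $v=A_0t$ and $A>1$,
$$
\frac1{u+Av}\le k_t(u)+\frac2{A(u+v)},\qquad u\ge0.
$$
If $Av\le1$, then (4.3) and (4.7) give
$$\langle k_t(T)\phi_x,\phi_x\rangle_\phi\ge(cA^{-a}-CA^{-1})v^{-a}.$$
Since $a<1$, we can fix $A$ so that the bracket is positive. We then set $t_0=1/(AA_0)$.

By (4.8), $G_t(x,x)\ge ct^{-a}$. By (4.6),
$$|G_t(x,\tilde x)-G_t(x,x)|\le C\|\phi_x\|_{-,t}\|\phi_x-\phi_{\tilde x}\|_{-,t}.$$
So (4.9) follows from (4.7) when $c_1$ is small. ∎

### 4.2. Proof of Theorem 3.1

We first show that a small parameter produces a large error, both in $L^2$ and on the validation points.

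**Lemma 4.5.** We have $\mathbf EX_t^2\le C(t^\alpha+V(t))$ and
$$
\mathbf P\big[S_t>C\sqrt{V(t)}+z\big]\le Ce^{-cz^2/U(t)}. \tag{4.10}
$$
There is a random variable $\Delta_t\ge0$ such that, simultaneously for all $\lambda\in[t/2,t]$,
$$
\min\{\|e_\lambda\|_2,\|e_\lambda\|_{\mu'}\}\ge c\sqrt{V(t)}-CB(t)-\Delta_t, \tag{4.11}
$$
and
$$
\mathbf P[\Delta_t>z]\le C\exp\Big(-\frac{cz^2}{N^{-1}+\delta_t^2U(t)}\Big). \tag{4.12}
$$

*Proof.* By (4.7), $\mathbf ES_t^2=\sigma^2\sum_iw_i^2\|\phi_{x_i}\|_{-,t}^2\le CV(t)$, and the same holds for $\zeta'$. Apply (F4) to $S_t$. By (4.4), $\mathcal L^2\le CU(t)$, which proves (4.10).

For $t>t_0$ we have $\sqrt{V(t)}\le CB(t)$, so we may take $\Delta_t=0$. Let $t\le t_0$ and $Y=\|k_t(T)^{1/2}\zeta\|_\phi$. Since $ug_\lambda(u)^2\ge k_t(u)/4$, we have $\|g_\lambda(T)\zeta\|_\mu\ge Y/2$. By (4.2) and (4.6), the left side of (4.11) is at least
$$
Y/2-CB(t)-C\delta_tS_t . \tag{4.13}
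$$

Let $J=\{i:w_i\le2\Gamma/N\}$. Admissibility gives $\sum_{i\notin J}w_i\le1/2$, and hence $\sum_{i\in J}w_i^2\ge1/(4N)$. Condition on $\varepsilon_i$ for $i\notin J$. By (4.8), the conditional second moment of $Y$ is at least $cV(t)$. For $\|f\|_\phi=1$,
$$
\sum_{i\in J}w_i^2\big(k_t(T)^{1/2}f\big)(x_i)^2\le\frac{2\Gamma}N\langle Tk_t(T)f,f\rangle_\phi\le\frac{2\Gamma}N .
$$
So (F4) gives $\mathbf P[Y<c\sqrt{V(t)}-z]\le Ce^{-cNz^2}$.

Take
$$\Delta_t=\big(c\sqrt{V(t)}-Y\big)_++C\delta_t\big(S_t-C\sqrt{V(t)}\big)_+ .$$
It satisfies (4.12). Then (4.13) gives (4.11), because the remaining term $C\delta_t\sqrt{V(t)}$ is absorbed when $C_1$ is large. This fixes $C_1$. ∎

*Proof of Theorem 3.1.* For $\lambda\in\Xi$ with $\lambda<t$, put
$$
\Theta_\lambda=\Delta_\lambda+\big(S_\lambda-C\sqrt{V(\lambda)}\big)_++\frac{|\langle e_\lambda,\zeta'\rangle_\phi|}{\|e_\lambda\|_{+,\lambda}},
$$
with $0/0=0$. Given the training data, $\langle e_\lambda,\zeta'\rangle_\phi=\sum_iw_i'e_\lambda(x_i')\varepsilon_i'$ is a sum of independent bounded variables. Hoeffding's inequality with (4.4), Lemma 4.5 and (4.1) give
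$$
\mathbf P[\Theta_\lambda>z]\le Ce^{-cz^2/U(\lambda)}. \tag{4.14}
$$

Since $B(\lambda)\le X_t$, (4.6) and (4.11) yield
$$
\|e_\lambda\|_{+,\lambda}\le C\big(\sqrt{V(\lambda)}+X_t+\Theta_\lambda\big),\qquad \|e_\lambda\|_{\mu'}\ge c\sqrt{V(\lambda)}-CX_t-\Theta_\lambda .
$$
Insert these in $F(\lambda)\ge\|e_\lambda\|_{\mu'}^2-2\Theta_\lambda\|e_\lambda\|_{+,\lambda}$. Young's inequality gives $F(\lambda)\ge cV(\lambda)-C(X_t^2+\Theta_\lambda^2)$. Using the upper bound on $\|e_\lambda\|_{+,\lambda}$ once more, we get
$$
F(\lambda)\ge c\big(\|e_\lambda\|_2^2+V(\lambda)\big)-C(X_t^2+\Theta_\lambda^2).
$$

Parameters $\lambda\ge t$ are covered by Lemma 4.3. As $F(\hat\lambda)+\operatorname{pen}(\hat\lambda)\le F(t)+\operatorname{pen}(t)$, in both cases
$$
c\|e_{\hat\lambda}\|_2^2\le CX_t^2+\operatorname{pen}(t)+\sum_{\lambda\in\Xi,\ \lambda<t}\big(C\Theta_\lambda^2-cV(\lambda)-\operatorname{pen}(\lambda)\big)_+ .
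$$
Taking expectations and integrating (4.14) proves the theorem. ∎

### 4.3. Proof of Theorem 3.2

The following lemma reduces the lower bounds to finding one candidate with a sufficiently negative score.

**Lemma 4.6.** There is a constant $C_5$ with the following property. If $\operatorname{pen}=0$, $s^{2d}\ge N$, $t\le\lambda_*/C_5$ and $\lambda\in\Xi$, then
$$
\mathbf P\big[\|e_{\hat\lambda}\|_2^2\ge cV(t)\big]\ge\mathbf P\big[F(\lambda)<-C_5X_t^2\big]-Ce^{-ct^{-a}}-Ce^{-cs^{2d}/N}.
$$

*Proof.* If $F(\lambda)<-C_5X_t^2$, the same holds for $F(\hat\lambda)$. For large $C_5$, Lemma 4.3 then forces $\hat\lambda<t$. So $\hat\lambda\in[t_j/2,t_j]$ for some $t_j=2^{-j}t\ge\lambda_s$ with $j\ge0$.

For large $C_5$, the term $CB(t_j)$ in (4.11) is at most a quarter of the leading term. Suppose that the same is true of $\Delta_{t_j}$ for every $j$. Then $\|e_{\hat\lambda}\|_2^2\ge cV(t_j)\ge cV(t)$.

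By (4.12) and $U\le Cs^{-d}$, the probability that this fails for a given $j$ is at most
$$
C\exp(-ct_j^{-a})+C\exp\big(-c(t_js^{2\gamma})^{1-a}s^{2d}/N\big).
$$
The numbers $t_j^{-a}\ge t^{-a}\ge1$ and $(t_js^{2\gamma})^{1-a}\ge1$ form geometric progressions. Summing over $j$ proves the lemma. ∎

*Proof of Theorem 3.2.* Write $\eta=\eta^-(\lambda)$ and $V=V(\lambda)$, and let $\mathcal C$ be a cap that attains $\eta^-(\lambda)$. We choose constants $1\le A_1\le A_2$, then $A_3\ge1$, and finally $C_2$. Put $t=A_3\lambda$. For large $C_2$ we have $t\le\lambda_*/C_5$, and so $B\le2\sqrt V$ at both $\lambda$ and $t$.

We shift the mean of the noise inside $\mathcal C$. Let
$$
m_i=\frac{A_1w_i\mathbf 1_{\mathcal C}(x_i)}{\sqrt N\,\nu(\mathcal C)},\qquad
m_i'=\frac{A_2w_i'\mathbf 1_{\mathcal C}(x_i')}{\sqrt N\,\nu'(\mathcal C)},\qquad
\frac{d\tilde{\mathbf P}}{d\mathbf P}=\prod_i\Big(1+\frac{m_i\varepsilon_i}{\sigma^2}\Big)\Big(1+\frac{m_i'\varepsilon_i'}{\sigma^2}\Big).
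$$
We have $m_i,m_i'\le CA_2\sqrt Ns^{-d}/\eta\le CA_2/C_2$, so the density is positive for large $C_2$. Under $\tilde{\mathbf P}$ the noise variables are independent and bounded by $M$, with means $m_i$ and $m_i'$. Moreover,
$$
\mathbf E\Big(\frac{d\tilde{\mathbf P}}{d\mathbf P}\Big)^2\le\exp\Big(\frac{\sum_i (m_i^2+m_i'^2)}{\sigma^2}\Big)\le\exp\Big(\frac{A_1^2+A_2^2}{\sigma^2\eta}\Big). \tag{4.15}
$$

Subtracting the means gives
$$\zeta=A_1N^{-1/2}\bar\phi+\zeta_0,\qquad \zeta'=A_2N^{-1/2}\bar\phi'+\zeta_0',$$
where $\bar\phi$ and $\bar\phi'$ are convex combinations of the $\phi_x$ with $x\in\mathcal C$. By (4.7) and Markov's inequality, there is an event $E$ with $\tilde{\mathbf P}(E)\ge1/2$ on which
$$
\|\zeta_0\|_{-,v}+\|\zeta_0'\|_{-,v}\le C\sqrt{V(v)},\qquad v\in\{\lambda,t\}.
$$
The constants here and in the next paragraph do not depend on $A_1,A_2,A_3$.

On $E$, (4.6) gives $e_\lambda=A_1N^{-1/2}g_\lambda(T)\bar\phi+\tilde e$, with $\|\tilde e\|_{+,\lambda}\le C\sqrt V$ and $\|e_\lambda\|_{+,\lambda}\le CA_1\sqrt V$. By (4.9), $\langle g_\lambda(T)\bar\phi,\bar\phi'\rangle_\phi\ge c\lambda^{-a}$. Hence
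$$
\langle e_\lambda,\zeta'\rangle_\phi\ge(cA_1A_2-CA_2-CA_1)V,\qquad F(\lambda)\le(CA_1^2+CA_2-2cA_1A_2)V .
$$
Choose $A_1$ with $cA_1\ge C$, and then $A_2$ so large that $F(\lambda)\le-V$. On $E$ we also have $X_t^2\le CA_2^2V(t)=CA_2^2A_3^{-a}V$. Choose $A_3$ so that $C_5X_t^2<V$.

Thus $F(\lambda)<-C_5X_t^2$ on $E$. By (4.15) and the Cauchy–Schwarz inequality, $\mathbf P(E)\ge\frac14e^{-C/\eta}$. The hypotheses and $\eta\le\Gamma$ give
$$t^{-a}\ge A_3^{-a}C_2/\eta,\qquad s^{2d}/N\ge C_2^2/(\Gamma\eta).$$
For large $C_2$, Lemma 4.6 applies and each of its two error terms is at most $\frac1{16}e^{-C/\eta}$. Since $V(t)\sim V(\lambda)$, the theorem follows. ∎

### 4.4. Proofs of Theorem 3.3 and Corollary 3.4

Fix $x_0\in\mathbb S^d$. For $\ell\le1$, let $\psi_\ell(x)=\psi(\operatorname{dist}(x,x_0)/\ell)$. Here $\psi:[0,\infty)\to[0,1]$ is smooth, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$. Scaling and interpolation between integer orders give
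$$
\|\psi_\ell\|_2\sim\ell^{d/2},\qquad\|\psi_\ell\|_\phi\le C\ell^{d/2-\gamma},\qquad\|\psi_\ell\|_\varphi\le C\ell^{d/2-r}. \tag{4.16}
$$

**Lemma 4.7.** Let $C/s\le\ell\le1/2$ and $s\le cN^{1/d}$. There is a set $\Lambda$ of $2N$ points with $h_\Lambda\sim1/s$, $q_\Lambda\sim N^{-1/d}$ and $|\Lambda\cap\mathcal C(x_0,\ell)|\le C(s\ell)^d$, such that the following hold.

(a) Every positive rule of degree $s$ with nodes in $\Lambda$ has $\nu(\mathcal C(x_0,\ell))\ge c\ell^ds^{-d}$.

(b) The set $\Lambda$ splits into two halves, each carrying a positive rule of degree $s$ with
$$\nu(\mathcal C(x_0,2\ell))\le C\ell^ds^{-d},\qquad \nu(\mathbb S^d\setminus\mathcal C(x_0,2\ell))\le C/N .$$

The constants depend only on $d$ and $\phi$.

*Proof.* Let $h_1=c_2/s$ with $c_2$ small. Put $\Omega_1=\mathcal C(x_0,\ell)$ and $\Omega_2=\{x:\operatorname{dist}(x,x_0)\ge\ell+h_1\}$. Let $\Lambda_1$ be a maximal $h_1$-separated subset of $\Omega_1$. Then $|\Lambda_1|\le C(s\ell)^d\le N$.

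Form $\Lambda_2$ by placing $2N-|\Lambda_1|$ points in $\Omega_2$, each as far as possible from its predecessors. Their minimal distance is at least their covering radius $h_2$ in $\Omega_2$. By comparison of volumes, both are of order $N^{-1/d}$. The bound on $s$ ensures $h_2\le h_1$. The set $\Lambda=\Lambda_1\cup\Lambda_2$ has the stated mesh norm and separation radius.

For (a), (4.2) and (4.16) give $\mu(\Omega_1)\ge\|\psi_\ell\|_\mu^2\ge c\ell^d$, since $s\ell$ is large. By the Cauchy–Schwarz inequality, $\nu(\Omega_1)\ge\mu(\Omega_1)^2/|\Lambda_1|\ge c\ell^ds^{-d}$.

For (b), note that $\Omega_j$ is connected, so each point of $\Lambda_j$ has another point of $\Lambda_j$ within distance $2h_j$. Assign a maximal $5h_j$-separated subset of $\Lambda_j$ to the first half. For each of its points, assign one such neighbor to the second half. Distribute the remaining points so that both halves have $N$ points. Each half then has covering radius at most $8h_j$ in $\Omega_j$.

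Consider the Voronoi cells $\mathcal R_i$ of one half. They have diameter at most $18h_1\le c_d/s$. The cell of a node outside $\mathcal C(x_0,2\ell)$ lies in $\Omega_2$, and so has measure at most $C/N$. By (F3),
$$
\Big|\int P\,d\omega-\sum_i\omega(\mathcal R_i)P(x_i)\Big|\le\frac13\sum_i\omega(\mathcal R_i)|P(x_i)|,\qquad P\in\Pi_s^d .
$$
As in [19], the Hahn–Banach theorem yields an exact rule with $|w_i-\omega(\mathcal R_i)|\le\omega(\mathcal R_i)/3$. This proves the second bound in (b). The first follows from (F2). ∎

*Proof of Theorem 3.3.* We use two large constants $\theta\ge1$ and $A\ge1/c_1$. They are fixed in the proof of (ii) and depend only on $d,\phi,\bar\alpha,b$. Put
$$
\ell^d=\theta s^d/N,\qquad \lambda_0=(A\ell)^{2\gamma},
$$
and take $\lambda\in\Xi\cap[\lambda_0,2\lambda_0]$. Then $V(\lambda)\sim s^{-d}\ge C_3^dR_N$ and $(s\ell)^d\ge s^{2d}/N\ge C_3^{2d}$. We choose $C_3$ last. This makes
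$$
\lambda/\lambda_*,\qquad \delta_\lambda,\qquad (s\ell)^{-1},\qquad \sqrt Ns^{-d} \tag{4.17}
$$
as small as we wish, and ensures $\lambda_0\in[\lambda_s,1/2]$.

Let $\Lambda$ be the set of Lemma 4.7. The split in part (b) of that lemma is admissible for $\Gamma\ge\Gamma_0:=C\theta$.

(i) By Lemma 4.7(a), every admissible split has $\eta^-(\lambda)\ge c\theta$. Theorem 3.2 applies and gives the claim.

(ii) Use the split of Lemma 4.7(b). Let $\xi=\sum_iw_i\varepsilon_i$ and $\xi'=\sum_iw_i'\varepsilon_i'$, with standard deviations $\varsigma$ and $\varsigma'$. Both variances are of order $\sigma^2\theta/N$, with constants independent of $\theta$. Name the halves so that $\varsigma'\ge\varsigma$, and put $D=\varsigma^2\lambda^{-a}$.

The quotient of independent standard normal variables $n,n'$ has the Cauchy distribution. Hence
$$\mathbf P[n^2<2nn']=\pi^{-1}\arctan2>0.352 .$$
Every summand of $\xi/\varsigma$ and $\xi'/\varsigma'$ is at most $C\sqrt Ns^{-d}$ in absolute value. By the Lindeberg central limit theorem [10] and $\varsigma'\ge\varsigma$, there is an absolute constant $\delta>0$ such that, for large $C_3$, the event
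$$
\xi^2-2\xi\xi'\le-\delta\varsigma^2,\qquad|\xi|\le\varsigma/\delta,\qquad|\xi'|\le\varsigma'/\delta \tag{4.18}
$$
has probability at least $0.345$.

Write $\zeta=\xi\phi_{x_0}+\tilde\zeta$ and $\zeta'=\xi'\phi_{x_0}+\tilde\zeta'$. Thus $\tilde\zeta=\sum_iw_i\varepsilon_i(\phi_{x_i}-\phi_{x_0})$. By (4.7) and Lemma 4.7(b),
$$
\mathbf E\|\tilde\zeta\|_{-,\lambda}^2+\mathbf E\|\tilde\zeta'\|_{-,\lambda}^2\le C(A^{-\vartheta}+\theta^{-1})D .
$$
Given $\epsilon\in(0,1)$, choose $A$ and $\theta$ so that both norms are at most $\epsilon\sqrt D$ with probability at least $0.995$. By (4.17), we may also assume $B(\lambda)\le\epsilon\sqrt D$ and $\delta_\lambda\le\epsilon$.

Let $v=g_\lambda(T)\phi_{x_0}$. On the event just described, (4.6) gives $e_\lambda=\xi v+\tilde e$, with $\|\tilde e\|_{+,\lambda}\le C\epsilon\sqrt D$ and $\|v\|_{+,\lambda}^2\le C\lambda^{-a}$. Since $ug_\lambda(u)^2\le g_\lambda(u)$, we have $\|v\|_\mu^2\le G_\lambda(x_0,x_0)=v(x_0)$. By (4.2), $\|v\|_{\mu'}^2\le v(x_0)+C\epsilon\lambda^{-a}$. If (4.18) also holds, then expanding $F$ and using (4.9) gives
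$$
F(\lambda)\le G_\lambda(x_0,x_0)(\xi^2-2\xi\xi')+C\epsilon D\le-(c\delta-C\epsilon)D .
$$
Here $c$ and $C$ depend only on $d,\phi,\bar\alpha,b$. Fix $\epsilon$ with $C\epsilon\le c\delta/2$. This fixes $A$, $\theta$ and $\Gamma_0$. Since $D\ge\sigma^2V(\lambda)$, we have $F(\lambda)\le-c'V(\lambda)$ with probability at least $0.34$.

Finally, let $t=A'\lambda$ with a large constant $A'$. For large $C_3$ we have $t\le\lambda_*/C_5$, and Lemma 4.5 gives $\mathbf EX_t^2\le C(A')^{-a}V(\lambda)$. Choose $A'$ so that $C_5X_t^2<c'V(\lambda)$ with probability at least $0.999$. For large $C_3$, the error terms in Lemma 4.6 add up to at most $0.001$. That lemma gives $\|e_{\hat\lambda}\|_2^2\ge cV(t)\sim s^{-d}$ with probability at least $0.338>1/3$. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.1 with $t\sim\lambda_*$, and use (4.1). If $V(\lambda)\le\bar w$, the summand is at most $CV(\lambda)$. Otherwise it is at most $CU(\lambda)^2/V(\lambda)\le C\bar w^2/V(\lambda)$. On the dyadic grid both bounds form geometric series with sum $O(\bar w)$. This proves (3.1).

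The bound in terms of $\tau_\Lambda$ follows from $h_\Lambda=\tau_\Lambda q_\Lambda\le C\tau_\Lambda N^{-1/d}$. The converse follows from (3.1) and Theorem 3.3(i) with $s\sim N^{1/d}/\tau$. ∎

### 4.5. Proof of Theorem 3.5

(i) By (4.1), $\operatorname{pen}(\lambda)/U(\lambda)\ge cC_4\log N$. By (F2), $s^d\le CN$, so the dyadic grid has $O(\log N)$ points. For large $C_4$, the sum in Theorem 3.1 is therefore $O(1/N)$.

The choice $t\sim\lambda_*$ gives the bound $C(R_N+s^{-d}\log N)$. The choice $t\sim(\log N/N)^{2\gamma/(2r+d)}$ gives the bound $C(\log N/N)^{2r/(2r+d)}$. The smaller of the two proves the claim.

(ii) Define $s_*$ by $s_*^{-d}\log N=(\log N/N)^{2r/(2r+d)}$. A rule of higher degree is also exact on $\Pi_s^d$, so we may replace $s$ by $\max\{s,\lceil s_*\rceil\}$. Then $s^{-d}\log N\sim\rho_N(s)$, and this quantity is at least $cR_N$. Put
$$
\ell^d=s^d/N,\qquad m=(s\ell)^d\ge N^{(2r-d)/(2r+d)} .
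$$
We have $\ell\to0$, $s\ell\to\infty$ and $\ell^{2r}\ge s^{-d}\log N$. Lemma 4.7 provides an admissible split with at most $Cm$ points in $\mathcal C(x_0,\ell)$.

Let $f=\beta\psi_\ell$, where $\beta^2=c_3\kappa m^{-1}\log N$ and $c_3$ is small. By (4.16),
$$
\|f\|_2^2\sim c_3\kappa s^{-d}\log N,\qquad\|f\|_\varphi^2\le Cc_3\ell^{-2r}s^{-d}\log N\le1 .
$$
Let $\mathbf P_0$ and $\mathbf P_f$ be the laws of the data for the targets $0$ and $f$.

Let $p$ be the noise density and $I=[-1+2\beta,1-2\beta]$. Let $E_0$ be the event that all observations in the cap lie in $I$. Then $\mathbf P_f(E_0^c)\le Cm\beta^5\to0$.

For $u\in I$ and $0\le v\le\beta$, we have $|p(u-v)-p(u)|\le C\beta(1-|u|)^3$ and $p(u)\ge c(1-|u|)^4$. Therefore
$$
\int_I\frac{p(u-v)^2}{p(u)}\,du\le\int_I\frac{(p(u-v)-p(u))^2}{p(u)}\,du+2-\int_Ip(u)\,du\le1+C\beta^2 .
$$
Observations outside the cap have the same law under both targets. By the Cauchy–Schwarz inequality, every event $E$ satisfies
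$$
\mathbf P_f(E\cap E_0)^2\le e^{Cm\beta^2}\mathbf P_0(E)\le N^{\kappa/2}\mathbf P_0(E),
$$
provided $c_3$ is small.

Take $E=\{\|\hat f\|_2\ge\|f\|_2/2\}$. The hypothesis on $\hat f$ and Markov's inequality give $\mathbf P_0(E)\le C\kappa^{-1}N^{-\kappa}$. Hence $\mathbf P_f(E)\to0$. Outside $E$ we have $\|\hat f-f\|_2\ge\|f\|_2/2$. For large $N$, the risk at $f$ is thus at least $\|f\|_2^2/8\ge c\kappa\rho_N(s)$. ∎
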